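# Information Gain Counts the Unique Candidates in Anytime Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Gaussian process optimization is cheap when few of the evaluated candidates are distinct. Calandriello et al. showed that $O(\gamma_T)$ unique candidates suffice for regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We show that almost as many are necessary, even if the learner switches freely among old candidates.

Our lower bound holds for every continuous infinitely divisible kernel on every connected compact domain. Suppose that $\gamma_{T^2}=O(\gamma_T)$, as for the Gaussian and rational quadratic kernels on a cube. Then keeping the regret below $\Lambda\sqrt t$ at all steps $t\le T$ takes $\Theta(\gamma_T/\log\Lambda)$ unique candidates, for $\Lambda$ ranging from polylogarithmic to a small power of $T$. MINI-GP-UCB with a suitable threshold attains this rate. For the Gaussian kernel on $[0,1]^d$ and $\tilde O(\sqrt t)$ regret, the optimal number is $\Theta((\log T/\log\log T)^{d+1})$. We also determine, up to a $\log\log T$ factor, how many candidates are saved by any given amount of knowledge about the horizon.

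## 1 Introduction

In Gaussian process optimization (GP-Opt), a learner maximizes an unknown function $f$ over a set $\mathcal A$. Each step $t$ has two parts:

1. the learner picks a candidate $x_t\in\mathcal A$, using its past observations;
2. it observes $y_t=f(x_t)+\eta_t$, where $\eta_t$ is independent Gaussian noise.

Its performance is the cumulative regret $R_t=\sum_{s\le t}(\max f-f(x_s))$. GP-UCB [19] guarantees $R_T=\tilde O(\gamma_T\sqrt T)$.

Repeated evaluations of one candidate can be merged. The exact posterior therefore needs a kernel matrix with only $q_T=|\{x_1,\dots,x_T\}|$ rows. Calandriello, Carratino, Lazaric, Valko and Rosasco [7] made $q_T$ a design objective. Their algorithm MINI-GP-UCB has the regret of GP-UCB at every step and satisfies $q_T=O(\gamma_T)$.

They obtain this bound by counting *switches*, which could be very wasteful. A learner that alternates between two candidates has many switches and $q_T=2$, and the experiments in [7] show a clear gap between the two counts. We ask how small $q_T$ can be for a learner that takes full advantage of this gap.

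### 1.1 Approaches to lower bounds in GP optimization

**Regret lower bounds** were first proved for particular kernels [16]. Ma and Scarlett [13] recently obtained $\Omega(\sqrt{T\gamma_T/\log T})$ for every non-constant continuous kernel on a compact Euclidean domain. These results do not address how many candidates a low-regret learner uses.

**Switching lower bounds** are the closest in form to ours. They are known for multi-armed bandits with a given horizon [18] and for policy switches in linear contextual bandits [14]. For multinomial logit bandits, Dong et al. [9] showed that an anytime learner needs $\Omega(\log T/\log\log T)$ switches per item, while $O(\log\log T)$ suffice when the horizon is known. Such bounds charge the learner for returning to an old action, so they do not transfer to $q_T$. With $n$ arms, for example, $q_T\le n$ at every horizon.

**Noise-free lower bounds**, such as those of Bull [6], do transfer. A learner with $q$ unique candidates can be simulated with $q$ exact evaluations. As far as we know, this is the only previously available route to a lower bound on $q_T$. It cannot give more than $O(\gamma_{T^3}/\log T)$, because that many exact evaluations determine $f$ to accuracy $T^{-1/2}$ (Appendix B.2). For the Gaussian kernel, this leaves a gap of at least $\log T$ to the bound of [7]. In one dimension the gap is roughly quadratic.

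### 1.2 Contributions

Our main result (Theorem 4.1) is a lower bound on $q_T$ in terms of the information gain, with explicit absolute constants. Neither the kernel nor the domain is designed for the proof. Given any infinitely divisible kernel and any connected domain, or a sufficiently fine finite grid, we find hard functions in the unit ball of that kernel's function space.

The hard functions have about $\gamma_T/\log T$ nearly tied peaks. The learner must keep testing each peak, since any of them could be slightly higher than the others. As time passes, it can afford these tests only at points increasingly close to the top of the peak. It cannot find those points in advance, because locating a peak also costs regret. So it must replace its candidate at each peak about $\log T/\log\Lambda$ times.

Two upper bounds, both obtained by standard techniques, show how tight this is. The table gives the results for $\tilde O(\sqrt t)$ regret when $\gamma_{T^2}=O(\gamma_T)$.

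| Regret guaranteed | Upper bound in [7] | Our lower bound | Our upper bound |
|---|---|---|---|
| at all steps $t\le T$ | $\gamma_T$ | $\gamma_T/\log\log T$ | $\gamma_T/\log\log T$ |
| at step $T$ only | $\gamma_T$ | $\gamma_T/\log T$ | $\gamma_T\log\log T/\log T$ |

Thus, among learners with a $\tilde O(\sqrt t)$ guarantee at every step, the bound of [7] can be improved by a factor of order $\log\log T$ and no more.

## 2 Preliminaries

**Notation.** Logarithms are natural and $[N]=\{1,\dots,N\}$. The noise is standard Gaussian. Learners may be randomized and may know all parameters except $f$. We write $\mathbb P_f$ for the law of the interaction with $f$.

**Kernels.** Let $k$ be a continuous, strictly positive kernel on a compact metric space $\mathcal A$, with $k(x,x)=1$. It is *infinitely divisible* if the pointwise power $k_\alpha=k^\alpha$ is positive semidefinite for every $\alpha>0$. Examples are the Gaussian, rational quadratic and periodic kernels, their products, and their compositions with continuous feature maps.

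By Schoenberg's theorem [17], these are exactly the kernels $\exp(-\|\Phi(x)-\Phi(x')\|^2/2)$ with $\Phi$ a continuous map into a Hilbert space. Candidates with the same image are interchangeable, so we identify $x$ with $\Phi(x)$. From now on, $\mathcal A$ is a compact subset of a Hilbert space and
$$k(x,x')=\exp(-\|x-x'\|^2/2).$$
We write $\mathcal H_\alpha$ for the reproducing kernel Hilbert space of $k_\alpha$ on $\mathcal A$, and $\|\cdot\|_\alpha$ for its norm. The objective satisfies $\|f\|_1\le1$.

The set $\mathcal A$ is *$\tau$-connected* if any two of its points are joined by a finite chain in $\mathcal A$ with steps of length at most $\tau$. A connected set is $\tau$-connected for every $\tau>0$.

**Gaussian processes.** Let $\mathbf K_t$ be the kernel matrix of $x_1,\dots,x_t$. Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance for noise variance one. The maximum information gain is
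$$\gamma_t=\max_{x_1,\dots,x_t\in\mathcal A}\tfrac12\log\det(\mathbf I+\mathbf K_t),$$
with repetitions allowed. It is non-decreasing, and $\gamma_t\ge\frac12\log(1+t)$.

**Optimization with few unique candidates.** Let $1\le W\le T$. A learner is *$(\Lambda,W,T)$-reliable* if
$$\mathbb P_f\big(R_t\le\Lambda\sqrt t\big)\ge\tfrac9{10}\qquad\text{for all }\|f\|_1\le1\text{ and all integers }t\in[T/W,T].$$
The case $W=1$ is a known horizon, and $W=T$ is the anytime case. In between, the horizon is known up to a factor $W$. By Markov's inequality, expected regret at most $\Lambda\sqrt t/10$ implies reliability. We study
$$q^\star(\Lambda,W,T)=\inf_{\text{reliable learners}}\ \sup_{\|f\|_1\le1}\mathbb E_f[q_T],$$
with $\inf\emptyset=\infty$.

## 3 Functions That Require Many Unique Candidates

The construction has two ingredients. The first converts information gain into bounded interpolating functions for a *root* of the kernel. The second multiplies these functions to obtain peaks that can be moved and raised separately. All proofs for this section are in Appendix A.

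Assume that $\mathcal A$ is $T^{-1/4}$-connected and has diameter in $[1/D,D]$. Set
$$S=\lfloor T^{1/100}\rfloor,\quad N=\Big\lceil\frac{\gamma_S}{\log S}\Big\rceil,\quad M=4S^2e^{7D^2/2},\quad \rho=T^{-1/8},\quad \varepsilon=\frac1{14N^2M^8}.$$

### 3.1 From information gain to interpolation

**Lemma 3.1.** *If $S\ge4$, then $N\le S$, and there are points $z_1,\dots,z_N\in\mathcal A$ and functions $\ell_1,\dots,\ell_N\in\mathcal H_{1/8}$ with*
$$\ell_i(z_j)=\mathbf 1\{i=j\},\qquad \|\ell_i\|_\infty\le1,\qquad \|\ell_i\|_{1/8}\le M.$$

In particular $M=O_D(T^{0.02})$ and $N/\varepsilon^2=196N^5M^{16}=O_D(T^{0.37})$. We can therefore fix $T_0(D)$ so that every $T\ge T_0(D)$ satisfies $S\ge4$ and
$$M\rho\le\tfrac1{10},\quad \rho\le\tfrac1{2D},\quad \frac N{\varepsilon^2}\le T^{2/5},\quad 12\,T^{1/20}M^4\le T^{2/5},\quad 60000\,T^{1/10}\le T^{1/8}.\tag{1}$$

### 3.2 Tied peaks at hidden positions

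For each $i$, some point of $\mathcal A$ is at distance at least $1/(2D)\ge\rho$ from $z_i$. Follow a chain from $z_i$ to that point, with steps of length at most $\rho^2=T^{-1/4}$. Stop at the first element $z_i'$ with $\|z_i'-z_i\|\ge\rho$. Define a coordinate, a bump and a penalty by
$$u_i(x)=\Big\langle x-z_i,\frac{z_i'-z_i}{\|z_i'-z_i\|}\Big\rangle,\qquad b_i=\ell_i^4\,k_{1/2}(\cdot,z_i),\qquad p_i=\ell_i^4\sum_{j\ne i}\ell_j^4.$$
For $\theta\in[0,\rho]^N$, the hard function is
$$f_\theta=-\varepsilon\sum_{i=1}^N g_i^\theta,\qquad g_i^\theta=b_i\,(u_i-\theta_i)^2+p_i\ \ge0.$$
The parameter $\theta_i$ is the position of peak $i$. The penalty makes it expensive to test several peaks with one candidate. We assign to peak $i$ the region
$$U_i=\Big\{x\in\mathcal A:\ \ell_i(x)^4>\sum_{j\ne i}\ell_j(x)^4\Big\}.$$

**Lemma 3.2.** *Let $T\ge T_0(D)$, $\theta\in[0,\rho]^N$ and $i\in[N]$.*

*(a) $\|f_\theta\|_1\le1/2$, $\|b_i\|_1\le M^4$ and $0\le b_i\le1$.*

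*(b) The regions $U_1,\dots,U_N$ are disjoint, and $b_i^2\le g_i^\theta$ outside $U_i$.*

*(c) Some $x\in\mathcal A$ satisfies both $b_i(x)\ge1/2$ and $f_\theta(x)\ge-T^{-1/2}$.*

## 4 Analysis of the trade-off between regret and unique candidates

We state the lower bound for a general kernel, complement it with upper bounds, and then specialize to common kernels.

**Theorem 4.1.** *Let $\mathcal A$ be $T^{-1/4}$-connected with diameter in $[1/D,D]$, and let $T\ge T_0(D)$. Let $S=\lfloor T^{1/100}\rfloor$ and $N=\lceil\gamma_S/\log S\rceil$. For $2\le\Lambda\le T^{1/20}$, put $\kappa=\max\{2,\Lambda/\sqrt N\}$. Then, for all $1\le W\le T$,*
$$q^\star(\Lambda,W,T)\ \ge\ \frac N4\max\Big\{1,\ \frac{\log W}{720\log\kappa}\Big\}.$$
*In particular,*
$$q^\star(\Lambda,T,T)\ \ge\ \frac{\gamma_S}{30\log\kappa}\ \ge\ \frac{\gamma_S}{30\log\Lambda}.$$

The theorem places no limit on switches, batches, memory or computation. It also makes no assumption on the smoothness or dimension of $\mathcal A$.

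### 4.1 Lower bound details

Fix a reliable learner and write $\mathbb P_\theta$ for $\mathbb P_{f_\theta}$. Note that $\Lambda\le\kappa\sqrt N$ and $\kappa\le T^{1/20}$. Let
$$Q=60000\,\kappa^2,\qquad L=1+\Big\lfloor\frac{\log W}{40\log Q}\Big\rfloor.$$
We examine the learner at checkpoints $t_m$, $0\le m<L$, counted backwards from $T$. Each checkpoint has a spatial resolution $\delta_m$, which we also define for $m=L$:
$$t_m=\lceil TQ^{-4m}\rceil,\qquad a_m=\sqrt{t_m/N},\qquad \delta_m=Q^m\Big(\frac{\sqrt{N/T}}{24000\,\kappa\varepsilon}\Big)^{1/2}.$$
Since $Q^{4(L-1)}\le W^{1/10}$, all checkpoints lie in $[T/W,T]$ and are at least $T^{9/10}$. Rounding up changes $TQ^{-4m}$ by a factor of at most two. Hence, for $m<L$,
$$a_m\ge T^{2/5},\qquad \frac1{24000\,\kappa}\le\varepsilon a_m\delta_m^2\le\frac1{12000\,\kappa}.\tag{2}$$
By (1) we have $\delta_0\le T^{-3/20}/2$ and $Q\le1/\rho$. Also $Q^{L-1}\le T^{1/40}$, so $\delta_{L-1}\le\rho/2$. Therefore
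$$\sum_{m<L}\delta_m\le\rho,\qquad \delta_L\le1.\tag{3}$$

We use two events. The first says that, by step $t_m$, peak $i$ has used at most a constant multiple of its share of the regret and of the evaluations:
$$E_{i,m}^\theta=\Big\{\varepsilon\sum_{s\le t_m}g_i^\theta(x_s)\le40\kappa a_m\ \text{ and }\ \sum_{s\le t_m}\mathbf 1\{x_s\in U_i\}\le20a_m^2\Big\}.$$
The second says that the learner has come close to this peak:
$$A_{i,m}^\theta=\big\{\exists s\le t_m:\ x_s\in U_i\text{ and }|u_i(x_s)-\theta_i|<\delta_{m+1}/2\big\}.$$

**Lemma 4.2.** *Let $\theta\in[0,\rho]^N$ and $0\le m<L$.*

*(a) $\frac1N\sum_i\mathbb P_\theta(E_{i,m}^\theta)\ge4/5$.*

*(b) For every $i$, $\mathbb P_\theta(E_{i,m}^\theta\setminus A_{i,m}^\theta)\le1/5$.*

*(c) Suppose $\theta'\in[0,\rho]^N$ differs from $\theta$ only in coordinate $i$, by $\pm\delta_m$. Then every event $F$ determined by $x_1,\dots,x_{t_m}$ satisfies*
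$$\mathbb P_\theta(E_{i,m}^\theta\cap F)\le\mathbb P_{\theta'}(F)+\tfrac1{10}.$$

*Sketch of proof.* Part (a) is a counting argument. For (b), a learner that stays away from peak $i$ and spends little regret on it cannot detect that the peak has been raised. This follows the usual bump argument [4, 16]. For (c), information about the position of a quadratic peak is controlled by the regret spent on it, an idea known from pricing [11] and one-dimensional Bayesian optimization [15]. The full proof is in Appendix A.3.

At each checkpoint, the learner must thus have located a typical peak to resolution $\delta_{m+1}$, but cannot reliably have located it to resolution $\delta_m$. We turn this into a count of distinct points by averaging over a hypercube, as in Assouad's method.

*Proof of Theorem 4.1.* Draw independent uniform bits $\omega_{i,m}\in\{0,1\}$ and set $\theta_i=\sum_{m<L}\omega_{i,m}\delta_m$. By (3), $\theta\in[0,\rho]^N$. Consider the shells
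$$Z_{i,m}^\theta=\big\{x\in U_i:\ \delta_m/2\le|u_i(x)-\theta_i|<\delta_{m+1}/2\big\}.$$
Let $V_{i,m}^\theta$ be the event that $Z_{i,m}^\theta$ is visited by step $t_m$. For fixed $\theta$, the $NL$ shells are disjoint, so
$$q_T\ge\sum_{i,m}\mathbf 1\{V_{i,m}^\theta\}.\tag{4}$$

Fix $(i,m)$, and let $\theta'$ be obtained by flipping $\omega_{i,m}$. Take $x\in U_i$ with $|u_i(x)-\theta_i|<\delta_{m+1}/2$. If $x\notin Z_{i,m}^\theta$, then $|u_i(x)-\theta_i|<\delta_m/2$, and so
$$\delta_m/2<|u_i(x)-\theta_i'|<3\delta_m/2\le\delta_{m+1}/2.$$
This means $x\in Z_{i,m}^{\theta'}$. Hence $A_{i,m}^\theta\subseteq V_{i,m}^\theta\cup V_{i,m}^{\theta'}$, and parts (b) and (c) of Lemma 4.2 give
$$\mathbb P_\theta(E_{i,m}^\theta)\le\tfrac15+\mathbb P_\theta(V_{i,m}^\theta)+\mathbb P_{\theta'}(V_{i,m}^{\theta'})+\tfrac1{10}.$$
Now average over $i$ and over the bits. Since $\theta'$ has the same law as $\theta$, part (a) yields, for each $m$,
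$$\frac1N\sum_i\mathbb E_\omega\,\mathbb P_\theta(V_{i,m}^\theta)\ge\frac12\Big(\frac45-\frac3{10}\Big)=\frac14.$$
By (4), some $\theta$ satisfies $\mathbb E_{f_\theta}[q_T]\ge NL/4$.

Finally, $Q\le2^{16}\kappa^2\le\kappa^{18}$, so $L\ge\max\{1,\log W/(720\log\kappa)\}$. The statement for $W=T$ follows from $N\ge100\gamma_S/\log T$ and $\kappa\le\Lambda$. ∎

### 4.2 Upper bounds

MINI-GP-UCB [7] has a threshold $C$ and works in epochs. An epoch that begins after step $t$ selects a maximizer $x$ of $\mu_t+\beta_t\sigma_t$ and evaluates it $\lfloor(C^2-1)/\sigma_t^2(x)\rfloor$ times. We take
$$\beta_t=1+\sqrt{\log\det(\mathbf I+\mathbf K_t)+2\log10}.$$
The bound on $q_T$ in [7] stays of order $\gamma_T$ as $C$ grows. The determinant argument of Abbasi-Yadkori et al. [2] gains a factor $\log C$.

**Proposition 4.3.** *If $C\ge2$ and $\gamma_T\ge3$, then MINI-GP-UCB is $(8C\gamma_T,T,T)$-reliable and always satisfies*
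$$q_T\le1+\frac{2\gamma_T}{\log(C^2-1)}.$$

Information about the horizon allows further savings. The next bound combines a greedy finite-dimensional approximation [20], barycentric spanners [5], and the phase lengths of batched elimination [8, 12].

**Proposition 4.4.** *Let $T$ exceed an absolute constant, let $1\le W\le T$, and let $(16\gamma_{T^3})^4\le\Lambda\le T^{1/20}$. Some $(\Lambda,W,T)$-reliable learner always satisfies*
$$q_T\le\frac{2\gamma_{T^3}}{\log T}\Big(3+\log_2\log_2T+\frac{2\log W}{\log\Lambda}\Big).$$

Both propositions are proved in Appendix B.

### 4.3 Instantiating the bounds

**Theorem 4.5.** *Let $\mathcal A$ be connected with more than one point, and suppose $\gamma_{T^2}=O(\gamma_T)$. The following hold for all large $T$, with constants depending only on the kernel and the domain.*

*(a) If $(8\gamma_T)^2\le\Lambda\le T^{1/20}$, then*
$$q^\star(\Lambda,T,T)=\Theta\Big(\frac{\gamma_T}{\log\Lambda}\Big),$$
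*and MINI-GP-UCB with $C=\sqrt\Lambda$ attains this rate.*

*(b) If $(16\gamma_{T^3})^4\le\Lambda\le T^{1/20}$ and $1\le W\le T$, then*
$$c\,\frac{\gamma_T}{\log T}\Big(1+\frac{\log W}{\log\Lambda}\Big)\le q^\star(\Lambda,W,T)\le c'\,\frac{\gamma_T}{\log T}\Big(\log\log T+\frac{\log W}{\log\Lambda}\Big).$$

*Both lower bounds hold throughout $2\le\Lambda\le T^{1/20}$.*

*Proof.* For large $T$ we have $T^3\le S^{512}$. Applying the growth condition nine times shows that $\gamma_S$, $\gamma_T$ and $\gamma_{T^3}$ have the same order. Now combine Theorem 4.1 with Propositions 4.3 and 4.4. The additive one in Proposition 4.3 is absorbed because $\gamma_T\ge\frac12\log T\ge\log\Lambda$. ∎

**Gaussian kernel.** On $[0,1]^d$, with fixed $d$ and lengthscale, Janz, Akhavan and Tsybakov [10] prove $\gamma_T=\Theta((\log T)^{d+1}/(\log\log T)^d)$. Take $\Lambda=(\log T)^b$ with fixed $b>2d+2$. Then
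$$q^\star(\Lambda,T,T)=\Theta\Big(\Big(\frac{\log T}{\log\log T}\Big)^{d+1}\Big).$$
With a known horizon and $b>4d+4$, the optimal number is within a factor $O(\log\log T)$ of $(\log T/\log\log T)^d$. Not knowing the horizon thus costs about as much as one more input dimension.

**Rational quadratic kernel.** On $[0,1]^d$ we have $\gamma_T=\Theta((\log T)^{d+1})$ [13, Table 1]. For $b>2d+2$, the anytime optimum is $\Theta((\log T)^{d+1}/\log\log T)$.

**Learners with the smallest possible regret.** Under the assumptions of Theorem 4.5, suppose an anytime learner matches the regret lower bound of [13], so that $\Lambda=O(\sqrt{\gamma_T/\log T})$. Then $\kappa=O(1)$ in Theorem 4.1. Any such learner needs $\Omega(\gamma_T)$ unique candidates, which is the full order of the bound in [7].

## 5 Conclusions, limitations and open questions

For a broad class of smooth kernels, the information gain determines how many unique candidates anytime optimization needs. MINI-GP-UCB pays for every switch as if it introduced a new candidate. Even so, free returns to old candidates improve its worst-case count by at most a constant factor in the range of Theorem 4.5(a).

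Assumptions on both the domain and the kernel are needed. On a fixed finite set, $q_T\le|\mathcal A|$. With the linear kernel on $[0,1]^d$, the learner can restrict itself to the $2^d$ vertices. In both cases $\gamma_T$ grows like $\log T$.

Our results are asymptotic. We have not optimized the constants, $T_0$ is very large, and the hard function depends on $T$. For kernels with polynomial information gain, such as Matérn kernels, $\gamma_S$ is much smaller than $\gamma_T$, and we do not claim tightness.

Two questions remain within our setting. The bounds of Theorem 4.5(b) match once $\log W\ge\log\Lambda\cdot\log\log T$, but differ by a factor $\log\log T$ when the horizon is known exactly. We also have no matching upper bound when $\Lambda$ is close to its smallest feasible value.

## Appendix A: Proofs for the lower bound

We use three standard facts about the spaces $\mathcal H_\alpha$. First, the product theorem for reproducing kernels [3] gives
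$$\|gg'\|_{\alpha+\alpha'}\le\|g\|_\alpha\|g'\|_{\alpha'}.\tag{5}$$

Second, for any $z\in\mathcal A$ we have $k_\alpha(x,x')=k_\alpha(x,z)k_\alpha(x',z)e^{\alpha\langle x-z,x'-z\rangle}$. Expanding the exponential gives a feature map. Thus $\mathcal H_\alpha$ consists of the functions
$$g(x)=k_\alpha(x,z)\sum_{j\ge0}\sqrt{\frac{\alpha^j}{j!}}\,\big\langle v_j,(x-z)^{\otimes j}\big\rangle,\qquad \|g\|_\alpha^2=\min\sum_j\|v_j\|^2.\tag{6}$$
The minimum is over all representations of $g$, and the minimizing sequence depends linearly on $g$.

Third, the reproducing property and the inequality $2(1-e^{-\alpha r^2/2})\le\alpha r^2$ give
$$|g(x)|\le\|g\|_\alpha,\qquad |g(x)-g(x')|\le\sqrt\alpha\,\|g\|_\alpha\|x-x'\|.\tag{7}$$

### A.1 Proof of Lemma 3.1

*A well-conditioned subspace.* Choose $x_1,\dots,x_S$ attaining $\gamma_S$. The eigenvalues of their kernel matrix are non-negative and sum to $S$. Let $n\ge1$ be the number of eigenvalues that are at least $1/S$. Since $S\ge4$,
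$$2\gamma_S\le n\log(1+S)+1\le2n\log S.$$
Hence $N\le n\le S$.

The operator $\sum_s k(x_s,\cdot)\otimes k(x_s,\cdot)$ on $\mathcal H_1$ has the same nonzero eigenvalues as the kernel matrix. Let $\mathcal V$ be the span of its top $N$ eigenfunctions. Every $g\in\mathcal V$ satisfies $\|g\|_1^2/S\le\sum_sg(x_s)^2\le S\|g\|_\infty^2$, so
$$\|g\|_\infty\ge\|g\|_1/S.\tag{8}$$

*Passing to the root.* Fix $z\in\mathcal A$. Let $J$ be the integer with $8^J\le4S^2e^{7D^2}<8^{J+1}$. For $g\in\mathcal V$, take the minimizing sequence $(v_j)$ in (6) with $\alpha=1$, and define
$$P_g(x)=\sum_{j\le J}\frac{\langle v_j,(x-z)^{\otimes j}\rangle}{\sqrt{j!}},\qquad \tilde g=k_{1/8}(\cdot,z)\,P_g.$$
With $r=\|x-z\|\le D$, Cauchy–Schwarz gives
$$|g(x)-k(x,z)P_g(x)|^2\le\|g\|_1^2\,e^{-r^2}\sum_{j>J}\frac{r^{2j}}{j!}\le\|g\|_1^2\,\frac{e^{7r^2}}{8^{J+1}}\le\frac{\|g\|_1^2}{4S^2}.$$
Since $k_{1/8}\ge k$ pointwise, this and (8) imply $\|\tilde g\|_\infty\ge\|g\|_1/(2S)$. The linear map $g\mapsto\tilde g$ is therefore injective, and its image $\tilde{\mathcal V}$ has dimension $N$. By (6) with $\alpha=1/8$,
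$$\|\tilde g\|_{1/8}\le8^{J/2}\|g\|_1\le M\|\tilde g\|_\infty.\tag{9}$$

*Interpolation.* We use the classical choice of Fekete points. Take a basis $\tilde g_1,\dots,\tilde g_N$ of $\tilde{\mathcal V}$, and choose $z_1,\dots,z_N$ to maximize $|\det[\tilde g_i(z_j)]|$. The maximum exists by compactness and is positive by linear independence.

Let $\ell_i(x)$ be the determinant with $z_i$ replaced by $x$, divided by the original determinant. Then $\ell_i\in\tilde{\mathcal V}$ and $\ell_i(z_j)=\mathbf 1\{i=j\}$. Maximality gives $\|\ell_i\|_\infty\le1$, and (9) gives the norm bound. ∎

### A.2 Proof of Lemma 3.2

*(a)* The bounds $0\le b_i\le1$ are immediate. By (5), $\|\ell_i^4\|_{1/2}\le M^4$. By (6), $\|k_{1/2}(\cdot,z_i)u_i^j\|_{1/2}\le\sqrt{2^jj!}$ for every $j\ge0$. Hence $\|b_i\|_1\le M^4$. Since $0\le\theta_i\le1$, we also get
$$\|k_{1/2}(\cdot,z_i)(u_i-\theta_i)^2\|_{1/2}\le\sqrt8+2\sqrt2+1\le7.\tag{10}$$
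Using (5) again,
$$\|g_i^\theta\|_1\le7M^4+(N-1)M^8\le7NM^8.$$
The choice of $\varepsilon$ now gives $\|f_\theta\|_1\le1/2$.

*(b)* On $U_i$, the value $\ell_i^4$ strictly exceeds every other $\ell_j^4$, so the regions are disjoint. Outside $U_i$ we have $b_i^2\le\ell_i^8\le p_i\le g_i^\theta$.

*(c)* The chain from $z_i$ to $z_i'$ stays within distance $2\rho$ of $z_i$. Along it, $u_i$ goes from $0$ to at least $\rho$ in steps of size at most $\rho^2$. So some element $x$ of the chain has $|u_i(x)-\theta_i|\le\rho^2$.

By (7) and (1), $|\ell_j(x)-\mathbf 1\{i=j\}|\le M\rho\le1/10$ for all $j$. Thus $b_i(x)\ge0.9^4e^{-\rho^2}\ge1/2$.

For $j\ne i$, (7) and (10) give $b_j(x)(u_j(x)-\theta_j)^2\le7(M\rho)^4$. Each of the $N(N-1)$ products in $\sum_jp_j(x)$ has a factor whose index is not $i$, so each is at most $(M\rho)^4$. Therefore
$$\sum_jg_j^\theta(x)\le\rho^4+7(N-1)(M\rho)^4+N(N-1)(M\rho)^4\le7N^2M^4\rho^4.$$
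It follows that $f_\theta(x)\ge-\rho^4=-T^{-1/2}$. ∎

### A.3 Proof of Lemma 4.2

We use a stopped form of the standard change-of-measure inequality.

**Lemma A.1.** *Let $F$ be an event determined by $x_1,\dots,x_t$ on which $\sum_{s\le t}(f(x_s)-f'(x_s))^2\le1/25$. Then $\mathbb P_f(F)\le\mathbb P_{f'}(F)+1/10$.*

*Proof.* Consider an environment that answers with mean $f'(x_s)$ as long as the running sum of squared differences, including step $s$, is at most $1/25$. Afterwards it answers with mean $f(x_s)$. Let $\mathbb Q$ be the law of the first $t$ steps in this environment.

The likelihoods under $\mathbb Q$ and $\mathbb P_{f'}$ agree on $F$, so $\mathbb Q(F)=\mathbb P_{f'}(F)$. The chain rule gives $\mathrm{KL}(\mathbb P_f\,\|\,\mathbb Q)\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. ∎

In the rest of this subsection, write $t=t_m$, $a=a_m$, $E_i=E_{i,m}^\theta$ and $A_i=A_{i,m}^\theta$. Note that $t=Na^2$.

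*(a)* With probability at least $9/10$, we have $R_t\le\Lambda\sqrt t\le\kappa Na$. By Lemma 3.2(c), $\max f_\theta\ge-T^{-1/2}$. So on this event,
$$\sum_i\varepsilon\sum_{s\le t}g_i^\theta(x_s)=R_t-t\max f_\theta\le\kappa Na+\sqrt t\le2\kappa Na.$$
At most $N/20$ indices then violate the first condition of $E_i$. The regions are disjoint, so at most $N/20$ indices violate the second. The average of $\mathbb P_\theta(E_i)$ is therefore at least $(9/10)^2\ge4/5$.

*(b)* Let $\Delta=6\kappa/a$ and $f'=f_\theta+\Delta b_i$. By (1) and (2), $\Delta M^4\le1/2$. Lemma 3.2(a) then gives $\|f'\|_1\le1$.

If $A_i$ fails, every $s\le t$ satisfies
$$b_i(x_s)^2\le4g_i^\theta(x_s)/\delta_{m+1}^2.$$
For $x_s\notin U_i$, this follows from Lemma 3.2(b) and $\delta_{m+1}\le1$. For $x_s\in U_i$, it follows from $b_i^2\le b_i$ and $|u_i(x_s)-\theta_i|\ge\delta_{m+1}/2$. So on $E_i\setminus A_i$, by (2),
$$\sum_{s\le t}\Delta^2b_i(x_s)^2\le\frac{36\kappa^2}{a^2}\cdot\frac4{Q^2\delta_m^2}\cdot\frac{40\kappa a}\varepsilon\le\frac{5760\cdot24000\,\kappa^4}{Q^2}\le\frac1{25}.\tag{11}$$

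On the same event, $f_\theta\le0$ and Cauchy–Schwarz give $\sum_{s\le t}f'(x_s)\le\sqrt t/5$. By Lemma 3.2(c), $\max f'\ge\Delta/2-T^{-1/2}$. The regret with respect to $f'$ is therefore at least
$$\frac{t\Delta}2-\frac65\sqrt t=3\kappa\sqrt{Nt}-\frac65\sqrt t>\Lambda\sqrt t.$$
Reliability implies $\mathbb P_{f'}(E_i\setminus A_i)\le1/10$. By (11) and Lemma A.1, $\mathbb P_\theta(E_i\setminus A_i)\le1/5$.

*(c)* We have $|f_\theta-f_{\theta'}|\le\varepsilon b_i(2\delta_m|u_i-\theta_i|+\delta_m^2)$. By Lemma 3.2, $b_i^2(u_i-\theta_i)^2\le g_i^\theta$ and $b_i^2\le\mathbf 1_{U_i}+g_i^\theta$. Since $\delta_m\le1$,
$$(f_\theta-f_{\theta'})^2\le10\varepsilon^2\delta_m^2\,g_i^\theta+2\varepsilon^2\delta_m^4\,\mathbf 1_{U_i}.$$
Put $\zeta=\varepsilon a\delta_m^2$, which is at most $1/(12000\kappa)$ by (2). On $E_i$,
$$\sum_{s\le t}(f_\theta(x_s)-f_{\theta'}(x_s))^2\le400\kappa\zeta+40\zeta^2\le\frac1{25}.$$
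Apply Lemma A.1 to $E_i\cap F$. ∎

## Appendix B: Proofs for the upper bounds

Both proofs use the matrix determinant lemma in feature space: evaluating a point $x$ a further $B$ times after step $t$ multiplies $\det(\mathbf I+\mathbf K_t)$ by $1+B\sigma_t^2(x)$.

### B.1 Proof of Proposition 4.3

Consider an epoch of length $B$ whose candidate has initial variance $\sigma^2\le1$. Then $B\ge1$ and
$$C^2-1\le1+B\sigma^2\le C^2.$$
Let $h$ be the number of epochs begun by step $T$. The first $h-1$ are complete, so $(h-1)\log(C^2-1)\le2\gamma_T$. Since $q_T\le h$, this proves the bound on $q_T$. With $C\ge2$ and $\gamma_T\ge3$, it also gives $h\le\frac94\gamma_T$.

For the regret, we use the self-normalized confidence bound in Hilbert spaces [1, Chapter 3]. It states that, if $\|f\|_1\le1$, then with probability at least $9/10$,
$$|f(x)-\mu_t(x)|\le\beta_t\sigma_t(x)\qquad\text{for all }t\text{ and }x.$$
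For $t\le T$ and $\gamma_T\ge3$, we have $\beta_t\le\frac52\sqrt{\gamma_T}$. On the confidence event, each evaluation in an epoch with initial variance $\sigma^2$ thus has regret at most $5\sqrt{\gamma_T}\,\sigma$. Since $B\sigma^2\le C^2$ in every epoch, Cauchy–Schwarz gives, for all $t\le T$,
$$R_t\le5\sqrt{\gamma_T}\sqrt{thC^2}\le8C\gamma_T\sqrt t.\qquad∎$$

### B.2 Proof of Proposition 4.4

*Reducing the dimension.* Write $\varphi(x)=k(x,\cdot)$. Without making any evaluation, keep selecting a point whose feature is at distance more than $T^{-1/2}$ from the span of the features already selected.

Suppose $\nu\le T$ points have been selected, and consider the design that repeats each of them $T^2$ times, in order. The posterior variance at each new point is at least its squared distance from the preceding span. Each point therefore multiplies the determinant by at least $1+T$, so $\nu\log(1+T)\le2\gamma_{T^3}$. The assumption on $\Lambda$ rules out $\nu=T$. Hence the selection stops with
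$$1\le\nu\le2\gamma_{T^3}/\log T.$$
Let $\psi(x)$ be the projection of $\varphi(x)$ onto the final span. Then $\psi(x)\ne0$ and $|f(x)-\langle f,\psi(x)\rangle|\le T^{-1/2}$ for all $x$.

*The learner.* Set $\mathcal A_0=\mathcal A$, $n_0=1$, and
$$n_{j+1}=\Big\lceil\sqrt{\Lambda n_j\max\{n_j,T/W\}}\Big\rceil,\qquad w_j=4\nu\sqrt{\frac{\log T}{n_j}}.$$
Phase $j=0,1,\dots$ has three steps, and the learner stops after $T$ evaluations.

1. Choose at most $\nu$ points $v_l\in\mathcal A_j$ whose projections form a maximum-volume basis of $\operatorname{span}\psi(\mathcal A_j)$. By Cramer's rule, every $x\in\mathcal A_j$ has $\psi(x)=\sum_lc_l(x)\psi(v_l)$ with $|c_l(x)|\le1$.
2. Evaluate each $v_l$ exactly $n_j$ times, obtaining the average $\bar y_l$. Set $\hat f_j=\sum_lc_l\bar y_l$.
3. Keep $\mathcal A_{j+1}=\{x\in\mathcal A_j:\hat f_j(x)\ge\max_{\mathcal A_j}\hat f_j-2w_j\}$, which is compact and nonempty.

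*Unique candidates.* The assumption on $\Lambda$ implies $\Lambda\ge4$. While $n_j<T/W$, the ratio $r_j=4T/(Wn_j)$ satisfies $r_{j+1}\le\sqrt{r_j}$. Since $r_0\le T^2$, we reach $n_j\ge T/W$ by $j=\lceil\log_2\log_2T\rceil$. From then on, $n_j$ grows by a factor of at least $\sqrt\Lambda$ per phase. The number $h$ of phases begun thus satisfies
$$h\le3+\log_2\log_2T+\frac{2\log W}{\log\Lambda}\le2\log T,$$
where the last inequality holds for large $T$. The bound $q_T\le\nu h$ gives the claimed count.

*Regret.* Given the past, each average deviates from its mean by more than $2\sqrt{\log T/n_j}$ with probability at most $2T^{-2}$. At most $T$ averages are begun. So with probability at least $1-2/T\ge9/10$, none has such a deviation.

On this event, every completed phase has $n_j\le T$ and
$$|\hat f_j-f|\le2\nu\sqrt{\log T/n_j}+(\nu+1)T^{-1/2}\le w_j\quad\text{on }\mathcal A_j.$$
Hence a maximizer of $f$ is never eliminated, and every point of $\mathcal A_{j+1}$ has regret at most $4w_j$.

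Fix $t\in[T/W,T]$. Phase $0$ contributes at most $2\nu$ to $R_t$. If phase $j+1$ has begun by step $t$, then $n_j\le t$, and so $n_{j+1}\le2\sqrt{\Lambda n_jt}$. That phase contributes at most
$$4\nu n_{j+1}w_j\le32\nu^2\sqrt{\Lambda t\log T}.$$
Summing over the phases and using $\sqrt\Lambda\ge256\gamma_{T^3}^2$,
$$R_t\le32h\nu^2\sqrt{\Lambda t\log T}\le256\,\gamma_{T^3}^2\sqrt{\frac{\Lambda t}{\log T}}\le\Lambda\sqrt t.\qquad∎$$
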